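# A Short Proof of Horizon-Free Regret for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Gu (2022) showed that their computationally efficient algorithm HF-UCRL-VTR⁺ has $\tilde O(d\sqrt K+d^2)$ regret on linear mixture Markov decision processes (MDPs) with total reward at most one. Their analysis solves a coupled recursion over the high-order moments of the value function. We give a short, self-contained proof of their theorem for the same algorithm and parameters. At each step, taking a maximum over the moment levels shows that the exploration bonus is of Bernstein type. A quadratic transform of the optimistic value then cancels the variance in this bonus. The proof needs no moment recursion, no bound on the total variance and no peeling. It also gives smaller constants and shows that $1+\lceil\log_4H\rceil$ moment levels suffice, where $H$ is the planning horizon.

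## 1 Introduction

A regret bound for episodic reinforcement learning (RL) with total reward at most one is called *horizon-free* when the horizon $H$ enters it only through logarithms. For linear mixture MDPs of dimension $d$, the first such bounds came from algorithms with no known efficient implementation (Zhang et al., 2021b; Kim et al., 2021). Zhou and Gu (2022) then obtained $\tilde O(d\sqrt K+d^2)$ regret over $K$ episodes with an efficient algorithm, HF-UCRL-VTR⁺.

That algorithm runs $M$ weighted regressions. Level $m$ predicts the $2^m$-th power of the optimistic value function, and its weights depend on level $m+1$. The original analysis follows this hierarchy. At each level it tracks a sum of bonuses, a sum of variances and a martingale, and it solves the resulting system of inequalities with a recursion lemma. This leads us to ask:

<p align="center"><em>Can HF-UCRL-VTR⁺ be analyzed without bounding any sum of variances?</em></p>

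We show that it can. The proof has three main steps.

- **The hierarchy can be resolved within a single time step.** Let $\bar\sigma_m$ be the weight of level $m$. At the level maximizing $2^{-m}\bar\sigma_m$, the inequality linking $\bar\sigma_m$ to $\bar\sigma_{m+1}$ becomes an inequality for $\bar\sigma_m$ alone. This gives a Bernstein-type bound on the bonus (Lemma 4.5).
- **The variance cancels.** Applying $f(x)=x+\epsilon(1-x)^2$ to the optimistic value creates a Jensen gap of exactly $\epsilon$ times the variance. This gap absorbs the variance in the bonus, and one stopping time then bounds the regret of a single episode (Lemma 4.6).
- **The episode bounds telescope.** Their sum is controlled by log-determinants and one scalar concentration bound.

We also prove the concentration inequality behind the confidence sets, using one supermartingale. No lemma from the bandit or RL literature is assumed. Table 1 compares the two proofs.

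**Table 1.** Ingredients of the two analyses of HF-UCRL-VTR⁺.

| Task | Zhou and Gu (2022) | This paper |
|---|---|---|
| Self-normalized concentration | Two peeled scalar inequalities, two martingale lemmas, induction over time | One supermartingale |
| Coupling of the levels | Three families of cumulative sums and a recursion lemma | One maximum over levels |
| Total variance | Bounded at every level | Cancels at each step |
| Summing the bonuses | Weighted potential lemma, determinant-ratio indicators, count of exceptional episodes | One stopping time and $1+\operatorname{tr}A\le\det(I+A)$ |
| Further concentration bounds | $M+1$ | One |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The projection of a real number $x$ onto $[0,1]$ is $[x]_{[0,1]}$. The level index $m$ ranges over $\{0,\dots,M-1\}$. The notation $\tilde O$ suppresses polylogarithmic factors.

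## 2 Related Work

**Horizon-free tabular RL.** Jiang and Agarwal (2018) raised the question of horizon dependence. Zhang et al. (2021a) obtained near-optimal horizon-free regret through a recursion over moments, and Zhou et al. (2026) removed the remaining $\log H$ while keeping the leading term near-optimal.

Two tools from tabular analyses enter our proof. The first is the inequality $\operatorname{Var}(Y^2)\le4\operatorname{Var}(Y)$ for $Y\in[0,1]$, which is a known tool in horizon-free analysis (see, e.g., Chen et al., 2021). Here the higher moments also occur inside the algorithm, so the estimation errors passed between levels must be controlled as well. Lemma 4.5 does this. The second comes from Lee and Oh (2025), whose analysis is the closest to Lemma 4.6. They separate the variance from the visit count with a free parameter and absorb it into a quadratic function of the value. We apply this idea to the optimistic value function itself.

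**RL with function approximation.** Value-targeted regression for linear mixture MDPs was studied by Ayoub et al. (2020), and Zhou et al. (2021) added variance weights. The algorithm analyzed here is due to Zhou and Gu (2022). So is the induction in Lemma 4.4, which we reproduce for completeness along with the standard optimism argument. Ji et al. (2023) carried the same moment estimator over to adversarial rewards.

Other works avoid the estimator by changing the algorithm. Zhao et al. (2023) use a layered regression with data-dependent radii and obtain variance-dependent bounds. Wang et al. (2024) use maximum likelihood, with a joint optimization over policies and a version space of models. Neither analyzes HF-UCRL-VTR⁺.

Stopping an episode, truncating its summed squared uncertainty at one, and charging the result to a log-determinant are ideas found in the work of Kakade et al. (2020) on nonlinear control. The log-determinant potential is standard (Abbasi-Yadkori et al., 2011).

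**Self-normalized concentration.** The inequalities of Zhou et al. (2021) and Zhou and Gu (2022) follow the inductive method of Dani et al. (2008). Martinez-Taboada et al. (2025) replaced the induction by a supermartingale built from an inequality of Pinelis (1994). Lemma A.1 is a variant of their argument, with a smoothed norm in place of Pinelis's inequality. We do not claim the bound itself as new.

## 3 Preliminaries

**Episodic MDP.** The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown time-homogeneous kernel $\mathbb P$. For $V:\mathcal S\to[0,1]$, put
$$[\mathbb PV](s,a)=\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V(s'),\qquad \mathbb VV=\mathbb PV^2-(\mathbb PV)^2 .$$

**Value functions and regret.** Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects in stages $h,\dots,H$ from state $s$. The optimal values satisfy $V^*_{H+1}=0$, $Q_h^*=r+\mathbb PV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. In episode $k$ the agent runs a policy $\pi^k$ from an arbitrary initial state $s_1^k$, and
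$$\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
Let $\mathcal F_{k,h}$ be generated by all observations up to and including $(s_h^k,a_h^k)$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k,1}]$.

Our assumptions are those of Zhou and Gu (2022).

**Assumption 3.1 (Bounded total reward).** Under every policy and from every initial state, $\sum_{h=1}^Hr(s_h,a_h)\le1$ almost surely.

**Assumption 3.2 (Linear mixture MDP).** There are a known feature map $\phi$ and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le B$ such that $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$. For each $V:\mathcal S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ is available from an oracle and satisfies $\|\phi_V(s,a)\|_2\le1$.

**Remark 3.3.** Assumption 3.2 gives $\mathbb PV=\langle\phi_V,\theta^*\rangle$. Since rewards are nonnegative and the kernel is homogeneous, Assumption 3.1 gives $Q_h^*\le1$ for all $h$. We use Assumption 3.1 only through this bound.

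## 4 Horizon-Free Regret of HF-UCRL-VTR⁺

We first recall the algorithm.

**Algorithm 1 (HF-UCRL-VTR⁺; Zhou and Gu, 2022).** The inputs are $\lambda,\alpha,\gamma>0$, a number of levels $M$, and radii $\hat\beta_k$. Episode $k$ proceeds as follows.

1. *Regression.* For each level $m$, set
$$\hat\Sigma_{k,m}=\lambda I+\sum_{j<k}\sum_{h=1}^H\frac{\phi_{j,h,m}\phi_{j,h,m}^\top}{\bar\sigma_{j,h,m}^2},\qquad
\hat\theta_{k,m}=\hat\Sigma_{k,m}^{-1}\sum_{j<k}\sum_{h=1}^H\frac{\phi_{j,h,m}V_{j,h+1}^{2^m}(s_{h+1}^j)}{\bar\sigma_{j,h,m}^2}.$$

2. *Planning.* Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
$$b_{k,h}=\hat\beta_k\|\phi_{V_{k,h+1}}\|_{\hat\Sigma_{k,0}^{-1}},\qquad
Q_{k,h}=\big[r+\langle\phi_{V_{k,h+1}},\hat\theta_{k,0}\rangle+b_{k,h}\big]_{[0,1]},\qquad
V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$
Let $\pi_h^k$ be greedy for $Q_{k,h}$.

3. *Execution and weights.* For $h=1,\dots,H$, play $a_h^k=\pi_h^k(s_h^k)$ and observe $s_{h+1}^k$. For each $m$, set
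$$\phi_{k,h,m}=\phi_{V_{k,h+1}^{2^m}}(s_h^k,a_h^k),\qquad
\tilde\Sigma_{k,h,m}=\hat\Sigma_{k,m}+\sum_{i<h}\frac{\phi_{k,i,m}\phi_{k,i,m}^\top}{\bar\sigma_{k,i,m}^2}.$$
Put $\bar v_{k,h,M-1}=1$, and for $m\le M-2$ put
$$\begin{aligned}
E_{k,h,m}&=\min\big\{1,2\hat\beta_k\|\phi_{k,h,m}\|_{\hat\Sigma_{k,m}^{-1}}\big\}+\min\big\{1,\hat\beta_k\|\phi_{k,h,m+1}\|_{\hat\Sigma_{k,m+1}^{-1}}\big\},\\
\bar v_{k,h,m}&=\big[\langle\phi_{k,h,m+1},\hat\theta_{k,m+1}\rangle\big]_{[0,1]}-\big[\langle\phi_{k,h,m},\hat\theta_{k,m}\rangle\big]_{[0,1]}^2+E_{k,h,m}.
\end{aligned}$$
The weights are
$$\bar\sigma_{k,h,m}^2=\max\big\{\bar v_{k,h,m},\ \alpha^2,\ \gamma^2\|\phi_{k,h,m}\|_{\tilde\Sigma_{k,h,m}^{-1}}\big\}.\tag{1}$$

With rank-one updates, each step takes $O(M+|\mathcal A|)$ oracle calls and $O((M+|\mathcal A|)d^2)$ arithmetic operations.

Let $\iota_k=\log(1+kH/(d\lambda\alpha^2))$ and $\iota=\iota_K$. Our main result is the following.

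**Theorem 4.1.** *Let $\delta\in(0,1)$, $L_k=\log(3k^2/\delta)$ and $M\ge1+\log_4H$. Let $\{\hat\beta_k\}$ be a deterministic nondecreasing sequence with*
$$\hat\beta_k\ge5\sqrt{d\iota_kL_k}+4L_k/\gamma^2+\sqrt\lambda B,\tag{2}$$
*and write $\beta=\hat\beta_K$. Under Assumptions 3.1 and 3.2, with probability at least $1-(M+1)\delta$, Algorithm 1 satisfies*
$$\operatorname{Regret}(K)\le5\beta\sqrt{d\iota\,(2K+KH\alpha^2)}+(107\beta^2+11\beta\gamma^2+4M)\,d\iota+4\log(1/\delta).\tag{3}$$

This contains the main theorem of Zhou and Gu, including its explicit constants.

**Corollary 4.2 (Zhou and Gu, 2022).** *Take $M=\lceil\log_2(3KH)\rceil$ and*
$$\hat\beta_k=12\sqrt{d\iota_k\Lambda_k}+30\Lambda_k/\gamma^2+\sqrt\lambda B,\qquad
\Lambda_k=\log\big(32(\log(\gamma^2/\alpha)+1)k^2H^2/\delta\big).$$
*Let $\beta=\hat\beta_K$ and $\zeta=4\log(4\log(KH)/\delta)$. With probability at least $1-(2M+1)\delta$,*
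$$\begin{aligned}
\operatorname{Regret}(K)\le{}&1728\max\{2\beta^2d\iota,\zeta\}+48\Big(2d\iota+2\beta\gamma^2d\iota+\beta\sqrt{d\iota}\sqrt{Md\iota/2+KH\alpha^2}\Big)\\
&+Md\iota/2+\Big[\sqrt{2\log(1/\delta)}+32\max\big\{2\beta\sqrt{d\iota},\sqrt{2\zeta}\big\}\Big]\sqrt K .
\end{aligned}\tag{4}$$
*For $\alpha=\sqrt{d/(KH)}$, $\gamma=d^{-1/4}$ and $\lambda=d/B^2$, the regret is $\tilde O(d\sqrt K+d^2)$.*

**Remark 4.3.** Two conventions are implicit in the original statement. First, $KH\ge2$, since otherwise $\zeta$ is undefined. Second, the factor $\log(\gamma^2/\alpha)+1$ counts the scales in a peeling argument, and $\Lambda_k$ is undefined unless it is positive. We read this factor as $1$ when $\gamma^2<\alpha$. Our proof needs only that it is at least $3/32$. Theorem 4.1 requires neither convention.

### 4.1 Proof sketch

The proof consists of three lemmas, stated under the hypotheses of Theorem 4.1 and proved in Appendix B. Define the true variances and the confidence events by
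$$v_{k,h,m}=\big[\mathbb VV_{k,h+1}^{2^m}\big](s_h^k,a_h^k),\qquad
\mathcal E_k=\big\{\|\hat\theta_{k,m}-\theta^*\|_{\hat\Sigma_{k,m}}\le\hat\beta_k\text{ for all }m\big\}.$$
The event $\mathcal E_k$ belongs to $\mathcal F_{k,1}$, so restricting to it does not alter the transition law within episode $k$.

**Lemma 4.4.** *(i) On $\mathcal E_k$, we have $v_{k,h,m}\le\bar v_{k,h,m}$ for all $h$ and $m$, and $\bar v_{k,h,m}\le v_{k,h,m}+2E_{k,h,m}$ for $m\le M-2$.*

*(ii) With probability at least $1-M\delta$, all of $\mathcal E_1,\dots,\mathcal E_K$ hold.*

We next combine the uncertainties of all levels into one $\mathcal F_{k,h}$-measurable number $w_{k,h}$:
$$u_{k,h,m}=\frac{\|\phi_{k,h,m}\|_{\hat\Sigma_{k,m}^{-1}}}{\bar\sigma_{k,h,m}},\qquad
w_{k,h}=\Big(\sum_m4^{-m}u_{k,h,m}^2\Big)^{1/2}.$$
Let $\rho=\sqrt{\alpha^2+1/H}$.

**Lemma 4.5.** *On $\mathcal E_k$, for every $h\in[H]$,*
$$\bar\sigma_{k,h,0}\le\sqrt{v_{k,h,0}+\rho^2}+(9\beta+\gamma^2)\,w_{k,h}.$$

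The bonus at the visited pair is at most $\beta w_{k,h}\bar\sigma_{k,h,0}$. Lemma 4.5 therefore gives it the shape of a tabular Bernstein bonus, with $w_{k,h}^2$ in the role of an inverse visit count. The next lemma removes the variance.

**Lemma 4.6.** *Fix $\epsilon\in(0,1/2]$ and put*
$$\kappa=\beta^2/\epsilon+18\beta^2+2\beta\gamma^2,\qquad X_k=\min\Big\{1,\ \kappa\sum_{h=1}^Hw_{k,h}^2\Big\}.$$
*On $\mathcal E_k$,*
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\epsilon(2+H\alpha^2)+2\,\mathbb E_kX_k .$$

Finally, $X_k$ is controlled by the growth of the log-determinants during episode $k$, which gives $\sum_kX_k\le(M+4\kappa/3)d\iota$. Since $X_k\in[0,1]$, a comparable bound holds for $\sum_k\mathbb E_kX_k$ with high probability. Tuning $\epsilon$, which appears only in the analysis, gives (3).

## 5 Conclusion

We have reproved the horizon-free regret bound of HF-UCRL-VTR⁺ by bounding the regret of each episode separately. The coupling between moment levels is resolved by one pointwise inequality, and the remaining variance cancels against a Jensen gap. The argument also shows that the number of levels need not grow with $K$, and that a bound on the expected total reward suffices.

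## Appendix A. Proof of a Bernstein-type Concentration Inequality

**Lemma A.1.** *Let $\{\mathcal G_t\}$ be a filtration, let $x_t\in\mathbb R^d$ be $\mathcal G_t$-measurable, and let $\eta_t\in\mathbb R$ be $\mathcal G_{t+1}$-measurable. Put $Z_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ and $y_t=\sum_{i\le t}\eta_ix_i$. Fix $n\ge0$ and constants $b,D>0$ and $L\ge1$. Suppose that almost surely, for all $t\in[n]$,*
$$\mathbb E[\eta_t|\mathcal G_t]=0,\qquad\mathbb E[\eta_t^2|\mathcal G_t]\le1,\qquad|\eta_t|\,\|x_t\|_{Z_{t-1}^{-1}}\le b,\qquad\log\det(Z_n/\lambda)\le D .$$
*Then $\|y_n\|_{Z_n^{-1}}\le5\sqrt{DL}+4bL$ with probability at least $1-e^{-L}$.*

*Proof.* Let $\ell_t=\|x_t\|_{Z_t^{-1}}$, which is $\mathcal G_t$-measurable. Since $\det Z_{t-1}/\det Z_t=1-\ell_t^2\le e^{-\ell_t^2}$, we have $\sum_{t\le n}\ell_t^2\le D$. Put
$$c=2b+\sqrt{D/L},\qquad N_t=\big(1+\|y_t\|_{Z_t^{-1}}^2/c^2\big)^{1/2}.$$
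Expanding the square, and using $Z_t^{-1}\preceq Z_{t-1}^{-1}$ and $N_{t-1}\ge1$, gives
$$N_t-N_{t-1}\le\frac{N_t^2-N_{t-1}^2}{2N_{t-1}}\le\frac{\eta_t\,x_t^\top Z_t^{-1}y_{t-1}}{c^2N_{t-1}}+\frac{\eta_t^2\ell_t^2}{2c^2}=:\xi_t .$$
The first term of $\xi_t$ has conditional mean zero. By Cauchy–Schwarz and $\|y_{t-1}\|_{Z_t^{-1}}\le cN_{t-1}$, its absolute value is at most $|\eta_t|\ell_t/c\le b/c\le1/2$. Hence $|\xi_t|\le\frac54|\eta_t|\ell_t/c\le1$. As $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E[e^{\xi_t}|\mathcal G_t]\le1+\Big(\frac12+\frac{25}{16}\Big)\frac{\ell_t^2}{c^2}\le e^{3\ell_t^2/c^2}.$$
Thus $\mathbb E\exp\big(\sum_{t\le n}(\xi_t-3\ell_t^2/c^2)\big)\le1$. Since $N_0=1$, Markov's inequality gives $N_n\le1+L+3D/c^2$ with probability at least $1-e^{-L}$. On that event,
$$\|y_n\|_{Z_n^{-1}}\le cN_n\le2Lc+3D/c\le5\sqrt{DL}+4bL.\qquad\blacksquare$$

## Appendix B. Proof of Main Results in Section 4

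We have $\|\phi_{k,h,m}\|_2/\bar\sigma_{k,h,m}\le1/\alpha$. The AM–GM inequality for the eigenvalues therefore gives
$$\log\det(\hat\Sigma_{k+1,m}/\lambda)\le d\log\frac{\operatorname{tr}\hat\Sigma_{k+1,m}}{d\lambda}\le d\iota_k.\tag{5}$$

### B.1 Proof of Lemma 4.4

(i) Drop the indices $k,h$. At the top level, $v_{M-1}\le1=\bar v_{M-1}$. For $m\le M-2$,
$$v_m=\langle\phi_{m+1},\theta^*\rangle-\langle\phi_m,\theta^*\rangle^2,$$
and both inner products lie in $[0,1]$. On $\mathcal E_k$, every level $j$ satisfies $|\langle\phi_j,\hat\theta_j-\theta^*\rangle|\le\hat\beta_k\|\phi_j\|_{\hat\Sigma_j^{-1}}$. Projection onto $[0,1]$ is $1$-Lipschitz, squaring is $2$-Lipschitz on $[0,1]$, and two numbers in $[0,1]$ differ by at most $1$. Hence $|(\bar v_m-E_m)-v_m|\le E_m$, which is the claim.

(ii) Fix $m$, order the pairs $(j,h)$ by time, and set
$$x_{j,h}=\frac{\phi_{j,h,m}}{\bar\sigma_{j,h,m}},\qquad
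\eta_{j,h}=\mathbf 1\{\mathcal E_j\}\,\frac{V_{j,h+1}^{2^m}(s_{h+1}^j)-\langle\phi_{j,h,m},\theta^*\rangle}{\bar\sigma_{j,h,m}}.$$
Given $\mathcal F_{j,h}$, the variable $\eta_{j,h}$ has mean zero, and its variance is at most $1$ by (i) and (1). The matrix accumulated before step $(j,h)$ is $\tilde\Sigma_{j,h,m}$, and (1) gives
$$|\eta_{j,h}|\,\|x_{j,h}\|_{\tilde\Sigma_{j,h,m}^{-1}}\le\|\phi_{j,h,m}\|_{\tilde\Sigma_{j,h,m}^{-1}}/\bar\sigma_{j,h,m}^2\le1/\gamma^2 .$$
By (5), Lemma A.1 applies with $n=(k-1)H$, $b=1/\gamma^2$, $D=d\iota_k$ and $L=L_k$. Since $\sum_ke^{-L_k}\le\delta$, a union bound and (2) show that, with probability at least $1-M\delta$,
$$\Big\|\sum_{j<k}\sum_h\eta_{j,h}x_{j,h}\Big\|_{\hat\Sigma_{k,m}^{-1}}\le\hat\beta_k-\sqrt\lambda B\qquad\text{for all }k\in[K]\text{ and all }m.\tag{6}$$
Assume (6) and induct on $k\ge1$. If $\mathcal E_j$ holds for all $j<k$, the indicators equal one, so
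$$\hat\Sigma_{k,m}(\hat\theta_{k,m}-\theta^*)=\sum_{j<k}\sum_h\eta_{j,h}x_{j,h}-\lambda\theta^* .$$
Together with (6) and $\|\lambda\theta^*\|_{\hat\Sigma_{k,m}^{-1}}\le\sqrt\lambda B$, this yields $\mathcal E_k$. $\blacksquare$

### B.2 Proof of Lemma 4.5

Drop the indices $k,h$, and let $m$ be a level that maximizes $2^{-m}\bar\sigma_m$. Since $\bar\sigma_0\le2^{-m}\bar\sigma_m$, it suffices to bound the latter. By (1), one of three cases occurs.

*Case 1: $\bar\sigma_m=\alpha$, or $m=M-1$ and $\bar\sigma_m=1$.* Then $2^{-m}\bar\sigma_m\le\rho$, because $4^{M-1}\ge H$.

*Case 2: $\bar\sigma_m^2=\gamma^2\|\phi_m\|_{\tilde\Sigma_m^{-1}}$.* Since $\tilde\Sigma_m\succeq\hat\Sigma_m$, we have $\bar\sigma_m^2\le\gamma^2u_m\bar\sigma_m$. Hence $2^{-m}\bar\sigma_m\le\gamma^22^{-m}u_m\le\gamma^2w$.

*Case 3: $m\le M-2$ and $\bar\sigma_m^2=\bar v_m$.* The choice of $m$ gives $\bar\sigma_{m+1}\le2\bar\sigma_m$. By Lemma 4.4(i), we have $\sqrt{v_m}\le\bar\sigma_m$ and
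$$\bar\sigma_m^2\le v_m+4\beta u_m\bar\sigma_m+2\beta u_{m+1}\bar\sigma_{m+1}\le\bar\sigma_m\big(\sqrt{v_m}+4\beta(u_m+u_{m+1})\big).$$
The map $x\mapsto x^{2^m}$ is $2^m$-Lipschitz on $[0,1]$, and $\operatorname{Var}Y=\frac12\mathbb E(Y-Y')^2$ for an independent copy $Y'$ of $Y$. Hence $\sqrt{v_m}\le2^m\sqrt{v_0}$. By Cauchy–Schwarz,
$$2^{-m}(u_m+u_{m+1})=2^{-m}u_m+2\cdot2^{-(m+1)}u_{m+1}\le\sqrt5\,w .$$
As $4\sqrt5<9$, we obtain $2^{-m}\bar\sigma_m\le\sqrt{v_0}+9\beta w$.

Each case implies the stated bound. $\blacksquare$

### B.3 Proof of Lemma 4.6

We work on $\mathcal E_k$ throughout.

**Optimism.** By Cauchy–Schwarz, $|\langle\phi_{V_{k,h+1}},\hat\theta_{k,0}\rangle-\mathbb PV_{k,h+1}|\le b_{k,h}$ at every state-action pair. Therefore
$$\min\{1,\ r+\mathbb PV_{k,h+1}\}\le Q_{k,h}\le r+\mathbb PV_{k,h+1}+2b_{k,h}.\tag{7}$$
Since $Q_h^*\le1$, the left inequality and backward induction give $V_{k,h}\ge V_h^*$.

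**Cancelling the variance.** Let $r_h$, $b_h$ and $p_h$ be the values of $r$, $b_{k,h}$ and $\mathbb PV_{k,h+1}$ at $(s_h^k,a_h^k)$. Lemma 4.5 and the inequality $2xy\le\epsilon x^2+y^2/\epsilon$ give
$$2b_h\le2\beta w_{k,h}\bar\sigma_{k,h,0}\le\epsilon(v_{k,h,0}+\rho^2)+\kappa w_{k,h}^2.\tag{8}$$
Define
$$f(x)=x+\epsilon(1-x)^2,\qquad U_h=f\big(V_{k,h}(s_h^k)\big).$$
On $[0,1]$ we have $0\le f'\le1$ and $x\le f(x)\le1$. The action $a_h^k$ is greedy, so (7) gives $V_{k,h}(s_h^k)\le p_h+r_h+2b_h$. As $f$ is nondecreasing and $1$-Lipschitz, and $r_h+2b_h\ge0$,
$$U_h\le f(p_h)+r_h+2b_h .$$
Since $f$ is quadratic with leading coefficient $\epsilon$,
$$f(p_h)=\mathbb E[U_{h+1}|\mathcal F_{k,h}]-\epsilon v_{k,h,0}.$$
When we combine these two relations with (8), the variance cancels:
$$U_h\le\mathbb E[U_{h+1}|\mathcal F_{k,h}]+r_h+\epsilon\rho^2+\kappa w_{k,h}^2.\tag{9}$$

**Stopping.** Let $\tau$ be the first $h\in[H]$ with $\kappa\sum_{i\le h}w_{k,i}^2>1$, and let $\tau=H+1$ if there is none. The event $\{h<\tau\}$ belongs to $\mathcal F_{k,h}$. Multiplying (9) by its indicator, summing over $h$ and applying $\mathbb E_k$ gives
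$$V_1^*(s_1^k)\le U_1\le\mathbb E_k\Big[\sum_{h<\tau}r_h+\kappa\sum_{h<\tau}w_{k,h}^2+U_\tau\Big]+\epsilon H\rho^2 .$$
We bound the three terms in the expectation.

- Rewards are nonnegative, so $\mathbb E_k\sum_{h<\tau}r_h\le V_1^{\pi^k}(s_1^k)$.
- The definition of $\tau$ gives $\kappa\sum_{h<\tau}w_{k,h}^2\le X_k$.
- If $\tau\le H$, then $U_\tau\le1=X_k$. Otherwise $U_\tau=f(0)=\epsilon$. In both cases $U_\tau\le X_k+\epsilon$.

The lemma follows because $1+H\rho^2=2+H\alpha^2$. $\blacksquare$

### B.4 Proof of Theorem 4.1

Put $N=2K+KH\alpha^2$, and define the constant $\epsilon\in(0,1/2]$ by
$$1/\epsilon=2+\sqrt{N/(4\beta^2d\iota)}.$$

Let $W_{k,m}=\sum_hu_{k,h,m}^2$. This is the trace of the positive semidefinite matrix
$$A=\hat\Sigma_{k,m}^{-1/2}(\hat\Sigma_{k+1,m}-\hat\Sigma_{k,m})\hat\Sigma_{k,m}^{-1/2},$$
so $1+W_{k,m}\le\det(I+A)=\det\hat\Sigma_{k+1,m}/\det\hat\Sigma_{k,m}$. For $a,W\ge0$ we have $(1+W)\min\{1,aW\}\le aW+W$, and hence
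$$\min\{1,aW\}\le(1+a)\frac{W}{1+W}\le(1+a)\log(1+W).$$
Applying this with $a=\kappa4^{-m}$, telescoping over $k$ and using (5), we obtain
$$\sum_{k=1}^KX_k\le\sum_m\sum_{k=1}^K\min\{1,\kappa4^{-m}W_{k,m}\}\le\sum_m(1+\kappa4^{-m})\,d\iota\le\Big(M+\frac{4\kappa}3\Big)d\iota.\tag{10}$$

Each $X_k$ lies in $[0,1]$ and is determined by the end of episode $k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Therefore $\mathbb E\exp\big(\sum_k(\frac12\mathbb E_kX_k-X_k)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{k=1}^K\mathbb E_kX_k\le2\sum_{k=1}^KX_k+2\log(1/\delta).\tag{11}$$

By Lemma 4.4(ii), the bound (11) and all the events $\mathcal E_k$ hold together with probability at least $1-(M+1)\delta$. Summing Lemma 4.6 over $k$ and using (10) and (11) then gives
$$\operatorname{Regret}(K)\le\epsilon N+\frac{16}3\kappa\,d\iota+4Md\iota+4\log(1/\delta).$$
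By the choice of $\epsilon$,
$$\epsilon N\le2\beta\sqrt{d\iota N},\qquad\kappa\,d\iota=(20\beta^2+2\beta\gamma^2)\,d\iota+\tfrac12\beta\sqrt{d\iota N}.$$
Substituting these proves (3). $\blacksquare$

### B.5 Proof of Corollary 4.2

We may assume $\delta<1$. The radii are nondecreasing, and they satisfy (2) because $\Lambda_k\ge\log(3k^2H^2/\delta)\ge L_k$. Also $4^{M-1}\ge9K^2H^2/4\ge H$. Hence Theorem 4.1 applies.

We have $4M\le12\log(3KH)\le30\Lambda_K\le\beta\gamma^2$ and $4\log(1/\delta)\le\zeta$. The right side of (3) is therefore at most
$$55\max\{2\beta^2d\iota,\zeta\}+12\beta\gamma^2d\iota+5\beta\sqrt{d\iota}\sqrt{KH\alpha^2}+8\beta\sqrt{d\iota}\sqrt K .$$
Each of these four terms is at most the corresponding term of (4).

For the stated choice of $\alpha$, $\gamma$ and $\lambda$, we have $KH\alpha^2=d$, $\beta=\tilde O(\sqrt d)$ and $\iota,M=\tilde O(1)$. Thus (3) is $\tilde O(d\sqrt{K+d}+d^2)=\tilde O(d\sqrt K+d^2)$. $\blacksquare$
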